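\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,hyperref}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cV{{\mathcal V}}
\def\cW{{\mathcal W}}
\def\1{{\bf 1}}
\def\Var{{\rm Var}}
\def\sgn{{\rm sgn}}
\def\spn{{\rm span}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Global cost minimum of shallow networks]
{Global $\cL^2$ cost minimum and memory capacity of underparametrized shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the global minimum of the $\cL^2$ cost of underparametrized shallow ReLU
networks on Gaussian data, with no restriction on the weights. We consider $N$ inputs in
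$\R^M$ and $m\to\infty$ hidden neurons, where $M\geq m^{1+\epsilon}$ and
$mM\log m/N\to\beta$, so that there are only $o(N)$ parameters. For Gaussian targets, the
minimum converges to $e^{-\beta/3}$, and a greedy construction achieves this relative error
for all targets simultaneously. For binary classification, we prove that the memory capacity
is $(\frac13+o(1))\,mM\log_2m$, and $(\frac12+o(1))\,mM\log_2m$ for threshold neurons. In
this regime, this closes the logarithmic gap between Baum's construction and the classical
counting bound, and shows that neither is sharp. For overlapping Gaussian clusters, we find
the order of the smallest width with zero cost. The sharp constants come from a geometric
theorem: every shallow ReLU classifier is almost constant on most Gaussian windows of a
suitable shape and of volume $m^{-(1/3+o(1))m}$.
\end{abstract}

\maketitle

\section{Introduction}

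Neural networks can fit their training data remarkably well, noise included. How well a
network of a given size can do so is a basic question, and it is not understood even for one
hidden layer once the samples outnumber the parameters. Chen and Mu\~noz Ewald \cite{CE23}
constructed explicit upper bounds on the $\cL^2$ cost of underparametrized shallow ReLU
networks. They left the global minimum open, and pointed out that it may depend sensitively
on the random noise in the inputs. We compute it here for Gaussian data.

For a linear model with feature matrix $X\in\R^{p\times N}$ of rank $p$, and an independent
standard Gaussian row vector $Y$ of targets, least squares gives
\[
 \min_W\frac1{\sqrt N}\|WX-Y\|_{\cL^2}\approx\sqrt{1-p/N}\,.
\]
Thus $o(N)$ parameters achieve nothing. A ReLU network with $m$ hidden neurons and inputs in
$\R^M$ is a linear model with about $mM$ parameters once its activation pattern on the data
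is fixed. However, there are roughly $(N/M)^{mM}$ patterns to choose from. If
$mM\log m/N\to\beta$, a union bound over the patterns only shows that the cost is at least
$e^{-\beta}-o(1)$. On the other hand, the known constructions fit $O(mM)=o(N)$ points, and
leave the cost at $1-o(1)$. In Theorems \ref{thm-upper} and \ref{thm-exact}, we prove that
\begin{equation}\label{eq-main}
 \inf_{W_j,b_j}\cC[W_j,b_j]\longrightarrow e^{-\beta/3}\qquad\text{in probability.}
\end{equation}

The same gap appears in the older problem of the memory capacity, the largest number of
random inputs on which random binary labels can be realized. For a single neuron it is
asymptotic to $2M$ \cite{Cov65}. For one hidden layer, a lower bound of order $mM$
\cite{Bau88} and an upper bound of order $mM\log m$ \cite{MD89,BH89} date from the 1980s.
Theorems \ref{thm-upper} and \ref{thm-exact} show that the capacity is
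\begin{equation}\label{eq-capacity}
 \Big(\frac1\nu+o(1)\Big)\,mM\log_2m\,,\qquad
 \nu=\begin{cases}3&\text{for ReLU neurons,}\\2&\text{for threshold neurons.}\end{cases}
\end{equation}
Below this value, every labeling is realized. Above it, only an exponentially small fraction
is. We also show that for the Gaussian mixture data of the experiments in \cite{CE23}, cost
exactly zero is attained with $o(N)$ parameters, however strongly the clusters overlap.

The number $\nu$ is the least number of neurons that form a bump supported in a thin slab.
Our construction stores about $M\log_2m$ bits in the position of each slab. The harder part
is to show that no other arrangement of neurons does better, whatever cancellations its
weights produce. This follows from Theorem \ref{thm-geometry}, which applies to every shallow
network and involves no training data.

Finally, we comment on the assumptions. We require $M\geq m^{1+\epsilon}$. This includes the
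classical limit in which first $M\to\infty$ and then $m\to\infty$, but not the architecture
$m=M$ of \cite{CE23}. Each step of our construction searches exponentially many directions,
so it is not an efficient algorithm. For cost exactly zero, we determine the necessary width
only up to a constant factor.

\subsection{Related work}
Baum \cite{Bau88} memorized binary labels on points in general position by placing thin slabs
through $M$ points at a time. Bubeck, Eldan, Lee and Mikulincer \cite{BELM20} adapted this to
real labels with $4\lceil N/M\rceil$ ReLU neurons. See \cite{MT24} for smooth activations and
\cite{YY26} for deep networks. Our slabs are modeled on Baum's, but contain on the order of
$M\log m$ points. The order $mM\log m$ was known for the VC dimension \cite{Sak93}, where the
inputs are specially chosen. To our knowledge, it had not been established for Gaussian
inputs.

For Gaussian inputs, Montanari and Zhou \cite{MZ22} proved an upper bound of order $mM$ under
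constraints on the weights and the margin. For committee machines, which have fixed output
weights and no biases, replica calculations predict a capacity per weight of order
$\sqrt{\log m}$ with threshold neurons \cite{MZ95,Urb97}, and a bounded one with ReLU neurons
in a tree architecture \cite{BMZ19}. By \eqref{eq-capacity}, unrestricted networks behave
differently.

Work on the loss landscape, such as \cite{VBB18,KMTM23}, largely concerns overparametrized
networks, whose global minimum is zero. For worst-case data, computing the global minimum is
NP-hard \cite{GKMR21}.

\begin{remark}
Several of our techniques have well-known sources. The greedy reduction of the residual is
the one used for sparse regression codes \cite{VST14}, and combining a weak second moment
bound with concentration goes back to Frieze \cite{Fri90}. Theorem \ref{thm-geometry} is a
counterpart, for dependent neurons, of Peres's theorem on the noise stability of weighted
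majority \cite{Per04}. Its proof uses a discrete form of stochastic localization
\cite{Eld13} and a change of position in the spirit of Forster \cite{For02}.
\end{remark}

\subsection{Outline of paper}
Section \ref{sec-model} defines the model and lists the standard facts we use. The results
are stated in Section \ref{sec-results}. Theorems \ref{thm-upper}, \ref{thm-exact} and
\ref{thm-geometry} are proved in Sections \ref{sec-upper}, \ref{sec-exact} and
\ref{sec-geometry}, respectively.

\section{Definition of the mathematical model}\label{sec-model}

A shallow network of width $m$ is a map
\[
 F(x)=W_2\,\sigma(W_1x+b_1)+b_2\,,\qquad
 W_1\in\R^{m\times M},\ b_1\in\R^m,\ W_2\in\R^{Q\times m},\ b_2\in\R^Q,
\]
where $\sigma(t)=\max\{0,t\}$ acts component-wise. In a \emph{threshold network}, $\sigma(t)$
is replaced by $\1[t>0]$. We set $\nu=3$ in the first case and $\nu=2$ in the second.
Statements involving $\nu$ apply to both types; all others refer to ReLU networks. When
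$Q=1$, we call $\1[F>0]$ a \emph{classifier}. For inputs $x_1,\dots,x_N\in\R^M$ and targets
$y_1,\dots,y_N\in\R^Q$, the $\cL^2$ cost is
\[
 \cC[W_j,b_j]=\Big(\frac1N\sum_{i=1}^N|F(x_i)-y_i|^2\Big)^{1/2}.
\]

We consider two kinds of data. \emph{Gaussian inputs} are independent $N(0,I_M)$ vectors.
For \emph{Gaussian mixture data}, we fix $Q\geq2$ and a basis $Y_1,\dots,Y_Q$ of $\R^Q$. The
samples are independent, the class $c_i$ is uniform in $\{1,\dots,Q\}$, and
$x_i\sim N(\mu_{c_i},I_M)$, $y_i=Y_{c_i}$. We write $p(c|x)$ for the conditional probability
of a class given the input, and $H=-\E\log p(c_1|x_1)$ for its entropy.

Throughout, $\epsilon>0$ and $0<\beta<\infty$ are fixed, $L:=\log m$, and
\begin{equation}\label{eq-regime}
 m\to\infty\,,\qquad M\geq m^{1+\epsilon}\,,\qquad \frac{mML}{N}\to\beta\,.
\end{equation}
Inequalities are asserted for large $m$, and ``w.h.p.'' means with probability tending to $1$.
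Matrix norms are operator norms, $P_E$ is the orthoprojector onto a subspace $E$, and
$\varphi$ is the standard normal density. The letters $c,C$ denote positive constants.

We use four standard facts.

\smallskip
(F1) \cite{KR05} Let $Z$ be the maximum of finitely many sums $\sum_ig_{w,i}(t_i)$, where the
$t_i$ are independent and the summands are centered with values in $[-1,1]$. If $v$ is the
largest variance of these sums plus $2\E Z$, then
$\P[|Z-\E Z|\geq a]\leq2\exp(-a^2/(2v+3a))$.

\smallskip
(F2) (Kolmogorov--Rogozin; see \cite{Ess68}) Put
${\mathcal Q}(Z;\lambda)=\sup_t\P[t\leq Z\leq t+\lambda]$. For independent $Z_j$ and
$0\leq\lambda_j\leq\lambda$,
\[
 {\mathcal Q}\Big(\sum_jZ_j;\lambda\Big)\leq
 C\lambda\Big(\sum_j\lambda_j^2\big(1-{\mathcal Q}(Z_j;\lambda_j)\big)\Big)^{-1/2}.
\]

(F3) If $K$ is the correlation matrix of jointly Gaussian variables $g_i$, its entrywise
powers have norm at most $\|K\|$, by the Schur product theorem. Hermite expansion then gives
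$\Var\sum_if_i(g_i)\leq\|K\|\sum_i\Var f_i(g_i)$.

\smallskip
(F4) On $k\geq2mD$ points of $\R^D$, $D\geq3$, classifiers of either type realize at most
$(ek/D)^{3mD}$ labelings. Indeed, by Sauer's lemma, there are at most $(ek/D)^{m(D+1)}$
activation patterns, and for each of them the outputs lie in a linear space of dimension at
most $m(D+1)+1$, to which Sauer's lemma applies again.

\section{Statement of Main Results}\label{sec-results}

\subsection{Upper bound on minimum of cost function}
Our construction is based on the identity
\begin{equation}\label{eq-hat}
 \sigma(a+b)+\sigma(a-b)-2\sigma(a)=\sigma(|b|-|a|)\,.
\end{equation}
With $a=w\cdot x/\theta$ and $b=1$, three neurons produce a bump supported in the slab
$|w\cdot x|<\theta$. We take $\theta=m^{-1+o(1)}$. There are $m^{(1-o(1))M}$ such slabs whose
contents are nearly independent in pairs, and at each step we select one that is well
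correlated with the current residual.

\begin{theorem}\label{thm-upper}
Assume \eqref{eq-regime}. The following hold w.h.p.
\begin{enumerate}
\item[(i)] For Gaussian inputs, $Q=1$, and all $y\in\R^N$ simultaneously,
\[
 \inf_{W_j,b_j}\cC[W_j,b_j]\leq\big(e^{-\beta/3}+o(1)\big)\frac{|y|}{\sqrt N}\,.
\]
\item[(ii)] For Gaussian inputs and $\beta>\nu\log2$, all $2^N$ binary labelings are realized
by classifiers of width $m$.
\item[(iii)] For Gaussian mixture data with arbitrary means and $\beta>4(1+\log Q)$, some
network of width $m$ has cost zero.
\end{enumerate}
\end{theorem}

\subsection{Exact global minimum and memory capacity}
The constants in (i) and (ii) are optimal, and so is the order of magnitude in (iii).

\begin{theorem}\label{thm-exact}
Assume \eqref{eq-regime}.
\begin{enumerate}
\item[(i)] For Gaussian inputs, $Q=1$, and independent targets $y\sim N(0,I_N)$,
\[
 \inf_{W_j,b_j}\cC[W_j,b_j]\longrightarrow e^{-\beta/3}\qquad\text{in probability.}
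\]
\item[(ii)] For Gaussian inputs, w.h.p.\ classifiers of width $m$ realize at most
$e^{(\beta/\nu+o(1))N}$ labelings. For $\beta<\nu\log2$, this is an exponentially small
fraction of all labelings.
\item[(iii)] For Gaussian mixture data with $|\mu_j|=O(1)$ and $\beta<3\liminf H$, w.h.p.\ no
network of width $m$ has cost zero.
\end{enumerate}
\end{theorem}

For bounded means, $\liminf H>0$. The smallest width with zero cost is therefore of order
$N/(M\log(N/M))$.

\subsection{Geometric interpretation}
A network depends on its input through at most $m$ orthonormal coordinates, so let
$x\sim N(0,I_m)$. For a symmetric matrix $0\leq\Gamma\leq I$, write
\[
 x=\overline x+\Gamma^{1/2}\xi\,,\qquad
 \overline x\sim N(0,I-\Gamma),\quad\xi\sim N(0,I)\ \text{ independent.}
\]
We call the conditional law of $x$ given $\overline x$ a \emph{window}, of shape $\Gamma$ and
volume $\det\Gamma^{1/2}$. The variation of a function $f$ within windows is
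\[
 \cV_\Gamma(f):=\E\,\Var(f(x)\,|\,\overline x)\,.
\]
By the law of total variance, $\cV_{\Gamma'}(f)\leq\cV_\Gamma(f)$ whenever
$\Gamma'\leq\Gamma$.

\begin{theorem}\label{thm-geometry}
There are an absolute constant $C$ and a sequence $\varepsilon_m\to0$ with the following
property. For every $W_1\in\R^{m\times m}$ there is $0<\Gamma\leq I$ with
\[
 \log\det\Gamma^{-1/2}\leq\frac1\nu\,m\log m+Cm\log\log m\,,
\]
such that $\cV_\Gamma(f)\leq\varepsilon_m$ for every classifier $f$ with first layer weights
$W_1$.
\end{theorem}

The reason is as follows. Shrinking the volume by $m^{-1/3-o(1)}$ per neuron makes the
hyperplanes that meet a window look like an independent random subset of density
$m^{-1/3-o(1)}$. Many hyperplanes remain, but they interact in groups of at most two. Two
ReLU neurons cannot form a bump, so their effects accumulate across the window like a random
walk. The output is then rarely close to zero, and its sign is stable.

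\section{Proof of Theorem \ref{thm-upper}}\label{sec-upper}

\subsection{Slabs with prescribed content}
Fix $0<\delta<1/20$. Let $0<\theta\leq L^6M/N$ and $\omega=\theta/\sqrt{2\pi}$. For $i\leq N$,
let $h_i:(-1,1)\to[0,L^3]$ and $f_i:(-1,1)\to[-1,1]$ be measurable. Outside $(-1,1)$, put
$h_i=1$ and $f_i=0$. Integrals in this section are over $(-1,1)$. We call $(\theta,h,f)$
\emph{admissible} if
\begin{equation}\label{eq-adm}
 \omega\sum_i\int(h_i\log h_i-h_i+1)\leq(1-7\delta)ML\,.
\end{equation}

\begin{lemma}\label{lem-slab}
Fix a deterministic family of at most $e^{2NL}$ admissible triples. For Gaussian inputs,
w.h.p.\ every triple in the family admits $w\in\R^M$ with
\[
 \sum_if_i(w\cdot x_i/\theta)\geq T-\frac M{L^4}\,,\qquad T:=\omega\sum_i\int f_ih_i\,.
\]
\end{lemma}

\begin{proof}
Set aside $J=\lceil m^{1+\epsilon/2}\rceil=o(M)$ coordinates, and let $x_i'\in\R^{M-J}$
consist of the others. Let $\cW$ be a maximal $m^{-1+3\delta}$-separated subset of the ball
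of radius $m^{-\delta}$ in $\R^{M-J}$. Comparing volumes gives
$e^{(1-5\delta)ML}\leq|\cW|\leq e^{ML}$. W.h.p., for all $w\neq w'$ in $\cW$,
\begin{equation}\label{eq-spread}
 \sum_i(w\cdot x_i')^2\leq4Nm^{-2\delta},\qquad
 \#\{i:|(w-w')\cdot x_i'|\leq2L^6/m\}\leq Nm^{-2\delta}.
\end{equation}
The first bound holds because the input matrix has norm at most $2\sqrt N$ w.h.p. In the
second, each index is counted with probability at most $2L^6m^{-3\delta}$. A given pair thus
fails with probability at most $2^{-Nm^{-2\delta}}$, which is $o(|\cW|^{-2})$. We condition
on vectors $x_i'$ satisfying \eqref{eq-spread}.

Fix a triple, and let $t_1,\dots,t_N$ be the values of one reserved coordinate. Put
\[
 s_{w,i}=(t_i+w\cdot x_i')/\theta\,,\qquad S_w=\sum_if_i(s_{w,i})\,,\qquad
 \Delta=Mm^{-\delta}.
\]
The density of $s_{w,i}$ is $q_{w,i}(s)=\theta\varphi(\theta s-w\cdot x_i')\leq\omega$. Since
$\theta\leq L^6/m$ and $|\varphi(u)-\varphi(0)|\leq u^2$, we have
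\begin{equation}\label{eq-flat}
 \sum_i\int|q_{w,i}-\omega|\leq CL^6Mm^{-2\delta},\qquad N\theta^2\leq L^{12}M/m\,.
\end{equation}
Both quantities remain $o(\Delta)$ after multiplication by any fixed power of $L$.

Let $Z_{w,i}=\E h_i(s_{w,i})=1+\int q_{w,i}(h_i-1)=1+O(\theta L^3)$, and define the
probability density $D_w=\prod_ih_i(s_{w,i})/Z_{w,i}$. Under $D_w\,d\P$, the $t_i$ are still
independent. By \eqref{eq-flat}, under this measure $S_w$ has mean $T+O(\Delta)$, and the mean
of $\log D_w$ is the left side of \eqref{eq-adm} plus $O(\Delta)$. Both variances are at most
$ML^C=o(\Delta^2)$. Hence the event
\[
 A_w=\{\log D_w\leq(1-6\delta)ML\,,\ S_w\geq T-C\Delta\}
\]
satisfies $\E D_w\1_{A_w}\geq\frac12$. For $w\neq w'$, the covariance of $h_i(s_{w,i})$ and
$h_i(s_{w',i})$ is at most
$CL^6(\theta\,\1[|(w-w')\cdot x_i'|\leq2\theta]+\theta^2)$. By \eqref{eq-spread}, it follows
that $\E D_wD_{w'}\leq e^{\Delta}$. Thus $D=\sum_wD_w\1_{A_w}$ has mean at least $|\cW|/2$,
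and
\[
 \E D^2\leq|\cW|e^{(1-6\delta)ML}+|\cW|^2e^\Delta\leq2|\cW|^2e^\Delta.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-weak}
 \P[\max_wS_w\geq T-C\Delta]\geq\P[D>0]\geq e^{-\Delta}/8\,.
\end{equation}

We now improve this probability. By \eqref{eq-flat}, the means $\E S_w$ agree up to
$O(\Delta)$. Apply (F1) to $Z=\frac12\max_w(S_w-\E S_w)$. The variances are $O(ML^6)$, and
Bernstein's inequality with a union bound over $\cW$ gives $\E Z=O(ML^4)$. Therefore,
$\max_wS_w$ lies within $M/(4L^4)$ of some deterministic number, except with probability
$e^{-M/L^{16}}$. This is smaller than the probability in \eqref{eq-weak}, so
\[
 \P[\max_wS_w<T-M/L^4]\leq e^{-M/L^{16}}.
\]
The $J$ reserved coordinates give independent attempts. They all fail with probability at
most $e^{-JM/L^{16}}\leq e^{-3NL}$, and a union bound over the triples completes the proof.
\end{proof}

\subsection{Exceptional points}\label{ssec-correct}
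We recall the construction of \cite{Bau88,BELM20}. Almost surely, any set of at most $M$
inputs lies on a hyperplane $\{g=0\}$ containing no other input, and any values on this set
are interpolated by an affine function $\ell$. For large $\Lambda$, identity \eqref{eq-hat}
with $a=\Lambda g$ and $b=\ell$ produces prescribed non-negative values on the set, and zero
on all other inputs. We treat each sign and each output coordinate separately. Then $o(m)$
neurons suffice to change the outputs arbitrarily at $O(N/L^2)$ inputs, leaving the others
unchanged. For threshold networks, large multiples of indicators of thin slabs around
$\{g=0\}$ correct the signs in the same way.

\subsection{Proof of (i)}
Normalize $|y|^2=N$, and fix $\rho_0>e^{-\beta/3}$. We maintain a set of retained indices and
a vector $r$ equal to the residual on this set and to zero elsewhere. Initially $r=y$. Before
each step, we discard all indices with $|r_i|>L$, and we stop if $|r|^2\leq\rho_0^2N$.

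For one step, assume by symmetry that $\sum_ir_i\geq0$. Round the entries of $r$ up to
multiples of $M/N$, obtaining $r'$, and let $\rho^2=|r'|^2/N=(1+o(1))|r|^2/N$. There are at
most $e^{2NL}$ possible vectors $r'$. With $\psi(s)=\sigma(1-|s|)$ and $a=\rho^2/L^2$, choose
\[
 h_i=1+\frac{r_i'\psi}{L^2}\,,\qquad f_i=2ar_i'\psi-a^2\psi^2\,,\qquad
 \frac{\omega N\rho^2}{3L^4}=(1-8\delta)ML\,.
\]
Here $\theta=O(L^5M/N)$. Since $\int\psi^2=\frac23$, the left side of \eqref{eq-adm} is
$(1+o(1))\omega N\rho^2/(3L^4)$, so the triple is admissible. The terms of $T$ that are linear
in $r'$ have a non-negative sum, and hence
\[
 T\geq\frac23\,\omega N\Big(\frac{2a\rho^2}{L^2}-a^2\Big)=2(1-8\delta)\rho^2ML\,.
\]
Take $w$ from Lemma \ref{lem-slab}, and add $a\psi(w\cdot x/\theta)$ to the network, using
three neurons. This decreases $|r|^2$ by at least $T-M/L^4-2aM$, where the last term accounts
for rounding. So $|r|^2$ is multiplied by at most $1-2(1-9\delta)ML/N$.

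For small $\delta$, the procedure therefore stops within $(1-\delta)m/3$ steps. Since $|r|^2$
never increases, at most $N/L^2$ indices are discarded. We fit these exactly as in Section
\ref{ssec-correct}. The resulting network has width at most $m$ and cost at most $\rho_0$.

\subsection{Proof of (ii) and (iii)}
Let $I_+,I_-$ be disjoint index sets of size at least $N/L^2$, and put
$\rho=(|I_+|+|I_-|)/|I_+|\leq L^2$. Let $(h_i,f_i)$ be $(\rho,L^{-2})$ on $I_+$, $(0,-1)$ on
$I_-$, and $(1,0)$ otherwise. With $k=2\omega(|I_+|+|I_-|)$, we have $T=k/L^2$, and the left
side of \eqref{eq-adm} is $k\log\rho$. Choose $\omega$ to give equality in \eqref{eq-adm}.
Since $\log\rho\geq1-1/\rho$, we have $2\omega\leq L^3M/N$, so the triple is admissible.

There are at most $3^N$ pairs $(I_+,I_-)$. By Lemma \ref{lem-slab}, w.h.p.\ each of them has
an open slab containing $k_\pm$ points of $I_\pm$, where
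\begin{equation}\label{eq-pure}
 k_+\geq(1-8\delta)\frac{ML}{\log\rho}+L^2k_-\,.
\end{equation}

For (ii), if one class has fewer than $N/L^2$ points, Section \ref{ssec-correct} suffices.
Otherwise, let $I_-$ be the class labeled $0$, and let $I_+$ be the set of points labeled $1$
that are not yet covered. Add slabs satisfying \eqref{eq-pure} until $|I_+|<N/L^2$. Each step
decreases $\log\binom{|I_+|+|I_-|}{|I_+|}$ by at least $k_+\log\rho$. The number of slabs is
therefore at most $N\log2/((1-8\delta)ML)$. By \eqref{eq-pure}, they contain at most $N/L^2$
points labeled $0$ in total. For each slab, $\nu$ neurons give a function that is positive at
the inputs inside it and zero at the others. We add these functions and correct the
$O(N/L^2)$ errors. If $\beta>\nu\log2$ and $\delta$ is small, the width is at most $m$.

For (iii), project the inputs onto a subspace of dimension $M-Q$ orthogonal to the means,
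where they are standard Gaussian. W.h.p.\ all classes have size $(1+o(1))N/Q$. We cover the
classes in turn. Now $I_+$ is the uncovered part of the current class, and $I_-$ is its
entire complement, so $\rho=N/|I_+|$. By concavity, each step decreases
$|I_+|(1+\log(N/|I_+|))$ by at least $k_+\log\rho$. Summing over the classes, we use at most
$N(1+\log Q)/((1-8\delta)ML)$ slabs. All but $O(N/L^2)$ inputs lie in exactly one slab, which
belongs to their own class. On a finite set, the indicator of a slab coincides with a steep
trapezoid made of four ReLU neurons. We multiply it by the target vector of its class, sum
over the slabs, and correct the exceptional points. \qed

\section{Proof of Theorem \ref{thm-exact}}\label{sec-exact}

We deduce the theorem from Theorem \ref{thm-geometry}, through the following improvement of
the counting bound.

\begin{lemma}\label{lem-count}
Let the inputs be i.i.d., with a density relative to $\gamma=N(0,I_M)$ that is bounded in
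$L^2(\gamma)$ uniformly in $M$. For fixed $k$, consider the $k$-tuples of labelings realized
by $k$ classifiers with a common $W_1$. W.h.p.\ their number is at most
$e^{(\beta/\nu+o(1))N}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a small family of subspaces.} Given $W_1$, choose $R\in\R^{m\times M}$ with
orthonormal rows whose span contains the rows of $W_1$. Every classifier with these weights
has the form $f(x)=f_0(Rx)$. Let $\Gamma$ be given by Theorem \ref{thm-geometry} for the
weights $W_1R^T$. After rotating $R$, we may assume that $\Gamma$ is diagonal. Round its
entries down to powers of $\frac14$. This preserves the conclusion of that theorem, and
leaves at most $m^{3m}$ possible matrices $\Gamma$.

Let $\cK$ be the unit ball of $\R^{m\times M}$ in operator norm. Since
$\Gamma^{1/2}\cK\subset\cK$, comparing volumes shows that $\cK$ is covered by at most
$3^{mM}\det\Gamma^{-M/2}$ translates $R'+\Gamma^{1/2}\cK$. For each $\Gamma$ and each center
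$R'$, choose an $m$-dimensional subspace containing the rows of $R'$. These subspaces form a
deterministic family $\cE$ with
\[
 \log|\cE|\leq(1/\nu+o(1))\,mML=(\beta/\nu+o(1))N\,.
\]

Suppose that $R=R'+\Gamma^{1/2}Z$ with $\|Z\|\leq1$, and let $E\in\cE$ belong to $R'$. Then
$R(I-P_E)=\Gamma^{1/2}Z(I-P_E)$. Under $\gamma$, the conditional covariance of $Rx$ given
$P_Ex$ is thus at most $\Gamma$, and so $\E\Var(f\,|\,P_Ex)\leq\varepsilon_m$. Resampling the
component of $x$ in $E^\perp$ changes $f$ with probability at most $2\varepsilon_m$. Hence,
for some fixed $x^\perp\in E^\perp$, the classifier $f(P_Ex+x^\perp)$ differs from $f$ on a
set of $\gamma$-measure at most $2\varepsilon_m$. Under the input distribution, this set has
measure at most $\varepsilon:=C\sqrt{\varepsilon_m}+1/m$.

\emph{Step 2: passing to the sample.} Fix $\eta>0$. We claim that w.h.p., any two classifiers
that differ on a set of measure at most $\varepsilon$ differ at fewer than $\eta N$ inputs.
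Extend the sample to $TN$ independent points, where $T=\lfloor1/\varepsilon\rfloor\leq m$. If
some pair violates the claim, then by Markov's inequality it differs at no more than $3N$
points of the extended sample, with conditional probability at least $\frac12$. By (F4),
pairs of classifiers define at most $(eTN/M)^{6mM}\leq e^{CN}$ subsets of the extended sample.
Under a random permutation, a fixed subset of size at most $3N$ has at least $\eta N$ elements
among the first $N$ with probability at most $8^NT^{-\eta N}$. The claim thus fails with
probability at most $2e^{CN}8^NT^{-\eta N}\to0$.

\emph{Step 3: counting.} By (F4), the classifiers depending only on $P_Ex$ realize at most
$(eN/m)^{3m^2}=e^{o(N)}$ labelings. Here we use $M\geq m^{1+\epsilon}$. A $k$-tuple is
specified by one $E\in\cE$, $k$ such labelings, and $k$ sets of fewer than $\eta N$
corrections. Letting $\eta\to0$ proves the lemma.
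\end{proof}

Part (ii) is the case $k=1$.

For (i), the upper bound is Theorem \ref{thm-upper}(i). Fix $\rho<e^{-\beta/3}$, a small
$\eta>0$, and a large integer $K$. For a network $F$, let $\widehat y\in\R^N$ be its output
vector, clipped to $[-K,K]$ and rounded up to multiples of $1/K$. It is determined by the
$2K^2$ classifiers $\1[F>j/K]$, $-K^2\leq j<K^2$. By Lemma \ref{lem-count}, w.h.p.\ it belongs
to a list of $e^{(\beta/3+o(1))N}$ vectors that depends only on the inputs.

For large $K$, w.h.p.\ clipping moves $y$ by at most $\eta\sqrt N/2$, and
$|y|^2\geq(1-\eta)N$. Since clipping is $1$-Lipschitz, cost at most $\rho$ then implies
$|y-\widehat y|\leq(\rho+\eta)\sqrt N$. A ball of this radius has volume at most
$(2\pi e(\rho+\eta)^2)^{N/2}$. Its intersection with $\{|y|^2\geq(1-\eta)N\}$ therefore has
Gaussian measure at most $((\rho+\eta)e^{\eta/2})^N$. For small $\eta$, the sum over the list
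tends to zero.

For (iii), the mixture satisfies the hypothesis of Lemma \ref{lem-count}. If the cost is
zero, the classes are obtained by comparing the $Q$ coordinates of $F$ in the basis $(Y_j)$
with $\frac12$. So w.h.p., zero cost forces $(c_i)$ into a list of $e^{(\beta/3+o(1))N}$
sequences determined by the inputs. The variables $\log p(c_i|x_i)$ have bounded variance, so
w.h.p.\ $\prod_ip(c_i|x_i)\leq e^{-(H-\eta)N}$. Given the inputs, the listed sequences with
this property have total probability at most $e^{(\beta/3-H+\eta+o(1))N}$, which tends to
zero for small $\eta$. \qed

\section{Proof of Theorem \ref{thm-geometry}}\label{sec-geometry}

In this section, all constants are absolute, and all terms $o(1)$ depend only on $m$. We first
treat ReLU networks. Constant neurons can be absorbed in $b_2$ and replaced by neurons with
output weight zero. Since $\sigma(t)=(t+|t|)/2$, we may therefore write
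\[
 F(x)=\text{(affine function)}+\sum_{i=1}^m\alpha_i|\ell_i(x)|\,,
\]
where $\ell_i$ is affine, and its gradient $w_i$ is a unit vector depending only on $W_1$.
Let $|w|_\Gamma=|\Gamma^{1/2}w|$.

\subsection{Construction of the window}\label{ssec-window}
Put $p=m^{-1/3}L^{-2}$ and $\lambda=p/L$. Starting from $\Gamma_0=I$, define
\[
 \Gamma_i=\Gamma_{i-1}-(1-\lambda^2)
 \frac{\Gamma_{i-1}w_iw_i^T\Gamma_{i-1}}{|w_i|_{\Gamma_{i-1}}^2}\,,\qquad i=1,\dots,m\,.
\]
Then $\det\Gamma_i=\lambda^2\det\Gamma_{i-1}$ and
$|w_i|_{\Gamma_i}=\lambda|w_i|_{\Gamma_{i-1}}$.

We shrink $\Gamma_m$ further. For the current matrix $\Gamma$, call $i$ \emph{live} if
$|w_i|_\Gamma>m^{-2}$, and put $u_i=\Gamma^{1/2}w_i/|w_i|_\Gamma$. If a unit vector $v$ has
$\sum_{i\text{ live}}(u_i\cdot v)^2>L$, replace $\Gamma$ by
$\Gamma^{1/2}(I-\frac12vv^T)\Gamma^{1/2}$. This halves the determinant, and multiplies
$|w_i|^2_\Gamma$ by $1-\frac12(u_i\cdot v)^2$. It therefore decreases
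\[
 \sum_i\log\max\{|w_i|_\Gamma^2,\ m^{-4}/2\}\in[-5mL,0]
\]
by at least $L/2$. After at most $10m$ steps we reach $\Gamma_*\leq\Gamma_m$ with
\begin{equation}\label{eq-bessel}
 \sum_{i\text{ live}}u_iu_i^T\leq L\,I\,,\qquad
 \log\det\Gamma_*^{-1/2}\leq m\log(1/\lambda)+5m\,.
\end{equation}
From now on, $u_i$ and the word ``live'' refer to $\Gamma_*$. We will prove the theorem with
$\Gamma=L^{-42}\Gamma_*$, which has the required determinant.

Generate $x$ through a sequence
$0=\overline x_0,\overline x_1,\dots,\overline x_m,\overline x_*,x$ with independent centered
Gaussian increments, of covariances $\Gamma_{i-1}-\Gamma_i$, then $\Gamma_m-\Gamma_*$, and
finally $\Gamma_*$. Write $x=\overline x_*+\Gamma_*^{1/2}\xi$. Given the past,
$\ell_i(\overline x_i)$ is Gaussian with standard deviation
$\sqrt{1-\lambda^2}\,|w_i|_{\Gamma_{i-1}}$. So it lies in
$[-L|w_i|_{\Gamma_i},L|w_i|_{\Gamma_i}]$ with conditional probability at most $p$. Enlarge
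this interval symmetrically until the conditional probability equals $p$. Let $S$ be the set
of live $i$ for which $\ell_i(\overline x_i)$ lies in the enlarged interval. Then \emph{$S$
contains each live index independently with probability $p$.}

If $i$ is live and not in $S$, then $\ell_i(x)$ has the sign of $\ell_i(\overline x_i)$,
except with probability $2e^{-L^2/2}$. If $i$ is not live, then $\ell_i(x)$ has the sign of
$\ell_i(\overline x_*)$, except with probability $Cm^{-2}$. Thus, with probability $1-o(1)$,
$F(x)$ equals
\begin{equation}\label{eq-G}
 G(\xi)=\text{(affine function)}+\sum_{i\in S}a_i|u_i\cdot\xi+b_i|\,,
\end{equation}
whose coefficients are determined by the sequence up to $\overline x_*$, and are independent
of $\xi$. Here and below, $b_i$ denotes a scalar offset. We are free to replace $(u_i,b_i)$
by $(-u_i,-b_i)$.

\subsection{The hyperplanes that meet the window}

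\begin{definition}
A family of unit vectors $u_i$ is \emph{decoupled} if it has a partition into blocks $B$ of
size at most two, with $u_i\cdot u_j\geq0$ within each block, such that:
\begin{enumerate}
\item[(D1)] The Gram matrix, with its diagonal blocks set to zero, has norm at most $1/50$.
\item[(D2)] There are vectors $v_B$ with $|v_B|\leq1$ and $\sum_Bv_Bv_B^T\leq4I$, such that
$v_B\cdot u_i\geq\frac12$ for $i\in B$, and $v_B\cdot u_i=0$ for $i\notin B$.
\end{enumerate}
\end{definition}

By (D1), the full Gram matrix has norm at most $3$. Suppose that for each block, $e_B$ is a
unit vector that is a non-negative combination of the $u_i$, $i\in B$. Its coefficient vector
has length at most $1$, so (D1) also gives
\begin{equation}\label{eq-gram}
 \|(e_B\cdot e_{B'})_{B,B'}-I\|\leq1/50\,.
\end{equation}

\begin{lemma}\label{lem-decouple}
With probability $1-o(1)$, the family $(u_i)_{i\in S}$ is decoupled after changes of sign.
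\end{lemma}

\begin{proof}
All indices in this proof are live. Join $i\neq j$ by an edge if $|u_i\cdot u_j|>1/100$. By
\eqref{eq-bessel}, the degrees are $O(L)$. Put $\chi=mL^2p^3=L^{-4}$. The expected number of
paths with three vertices in $S$ is $O(\chi)$. So w.h.p.\ the connected components of $S$ have
size at most two. We take them as blocks, and choose the signs accordingly.

Let $K_{ij}=u_i\cdot u_j$ for distinct non-adjacent $i,j$, and $K_{ij}=0$ otherwise. The
entries removed from the Gram matrix have absolute row sums at most $100L$. Hence
$\|K\|\leq101L$. Also $\sum_jK_{ij}^2\leq L$, and so ${\rm Tr}\,K^4\leq CmL^3$. For the
restriction $K_S$ of $K$ to $S$, independence gives
\begin{align*}
 \E\sum_{i\neq k}\big((K_S^2)_{ik}\big)^2
 &\leq p^4\,{\rm Tr}\,K^4+p^3\sum_{i,j,k}K_{ij}^2K_{jk}^2\leq C\chi\,,\\
 \E\sum_{i\in S}\ \sum_{j,k\in S,\ j\neq k}K_{ij}^2K_{ik}^2&\leq\chi\,.
\end{align*}
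The first line shows that the off-diagonal part of $K_S^2$ has norm $o(1)$ w.h.p. By the
second, w.h.p.\ all its diagonal entries $d_i$ satisfy $d_i^2\leq10^{-4}d_i+o(1)$. Hence
$\|K_S\|^2\leq10^{-4}+o(1)$, which proves (D1).

Let $e_B$ be the normalized sum of the vectors in $B$, so that $e_B\cdot u_i\geq1/\sqrt2$ for
$i\in B$. Let $v_B$ be the projection of $e_B$ onto the orthogonal complement of
$\spn\{u_k:k\in S\setminus B\}$. We compare it with the projection $v_B^0$ of $e_B$ onto the
orthogonal complement of $\spn\{e_{B'}:B'\neq B\}$. If $(e_B^*)$ is the basis dual to $(e_B)$,
then $v_B^0=e_B^*/|e_B^*|^2$. So \eqref{eq-gram} yields
\begin{equation}\label{eq-dual}
 |e_B-v_B^0|^2\leq\frac1{50}\,,\qquad\sum_Bv_B^0(v_B^0)^T\leq\frac{50}{49}\,I\,.
\end{equation}

For an index set $T$ whose components have size at most two, let $E(T)$ be the orthogonal
complement of the corresponding vectors $e_B$ within $\spn\{u_k:k\in T\}$. For other $T$, let
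$E(T)=\{0\}$. Then $\dim E(T)$ is at most the number of edges in $T$, and
\[
 v_B=v_B^0-P_{E(S\setminus B)}e_B\,.
\]
Let $N_i$ consist of $i$ and its neighbors. The set $S\setminus N_i$ is independent of
$S\cap N_i$, which is empty with probability at least $\frac12$. Therefore,
\[
 \E\sum_{i\in S}|P_{E(S\setminus N_i)}u_i|^2
 \leq2p\sum_i\E|P_{E(S)}u_i|^2\leq2pL\;\E\dim E(S)\leq C\chi\,.
\]
For $i\in B$ we have $S\setminus N_i=S\setminus B$. It follows that
$\sum_B|v_B-v_B^0|^2=o(1)$ w.h.p. Together with \eqref{eq-dual}, this proves (D2).
\end{proof}

\subsection{Stability of the sign}

\begin{lemma}\label{lem-stable}
Let $G$ have the form \eqref{eq-G}, with deterministic coefficients and a decoupled family of
at most $2m$ vectors. Then $\cV_{L^{-42}I}(\1[G>0])=o(1)$.
\end{lemma}

\begin{proof}
We will find a level $V$ such that $G$ is usually within $V$ of an affine function on a small
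window, while $|G|$ usually exceeds $V$.

Write $z_i(\xi)=u_i\cdot\xi+b_i$. Terms with $|b_i|>L$ can be absorbed in the affine part,
outside an event of probability $o(1)$. So we assume $|b_i|\leq L$. Put $\theta=L^{-20}$. For
a block $\{i,j\}$, let
\[
 d=z_j-z_i\,,\qquad\tau=\big(|u_j-u_i|^2+(b_j-b_i)^2\big)^{1/2}.
\]
Call the block \emph{tight} if $\tau\leq\theta$. A \emph{unit} is either a tight block, or a
single term belonging to no tight block. We index a tight block by an element $i$ with
$|a_i|\geq|a_j|$. The \emph{amplitude} of the unit $i$ is
\[
 A_i=\begin{cases}|a_i+a_j|\theta+|a_j|\tau&\text{for a tight block,}\\
 |a_i|\theta&\text{for a single term.}\end{cases}
\]
Units of amplitude zero contribute nothing to $G$, and we delete them. If
$\sum_{\rm units}\varphi(b_i)\leq L^{10}$, put $V=0$. Otherwise, choose $V>0$ such that
\begin{equation}\label{eq-V}
 \sum_{\rm units}\varphi(b_i)\,\pi_i=L^{10},\qquad\pi_i:=\min\{1,A_i^2/V^2\}\,.
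\end{equation}

\emph{Step 1: affine approximation.} Write $\xi=\overline\xi+\theta\eta$, where
$\eta\sim N(0,I)$ is independent of $\overline\xi\sim N(0,(1-\theta^2)I)$. We construct
$\widetilde G$, affine in $\eta$ for each $\overline\xi$, such that
\begin{equation}\label{eq-affine}
 \P[|G-\widetilde G|>V]=o(1)\,.
\end{equation}
Call the unit $i$ \emph{near} if $|z_i(\overline\xi)|\leq3L\theta$. Since $|b_i|\leq L$, this
has probability at most $CL\theta\varphi(b_i)$. With probability $1-o(1)$, we have
$|u_i\cdot\eta|\leq L$ for all $i$, and $|d(\xi)|,|d(\overline\xi)|\leq2L\tau$ for all pairs.
Then, in each unit that is not near, all forms have the sign of $z_i(\overline\xi)$, and the
unit agrees with an affine function of $\eta$. By the choice of $V$, the probability that some
unit with $A_i>V$ is near is at most $CL^{11}\theta=o(1)$. This settles the case $V=0$.

It remains to treat the near units with $A_i\leq V$. Fix $\overline\xi$ with
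$|d(\overline\xi)|\leq2L\tau$ for all pairs, and let $\sum'$ denote sums over these units. For
a tight block,
\begin{equation}\label{eq-pair}
 a_i|z_i|+a_j|z_j|=(a_i+a_j)|z_i|+\int_0^1a_j\,d\;\sgn(z_i+td)\,dt\,.
\end{equation}
The single terms, together with the first terms on the right of \eqref{eq-pair}, have a sum
whose $\eta$-gradient has squared length at most $3\sum'A_i^2$. By the Gaussian Poincar\'e
inequality, its variance obeys the same bound.

Now fix $t$, and let $e_B$ be the unit vector along $(1-t)u_i+tu_j$. The integrand in
\eqref{eq-pair} is an orthogonal sum
\[
 X_B=g_B(e_B\cdot\eta)+(k_B\cdot\eta)\,h_B(e_B\cdot\eta)\,,\qquad k_B\perp e_B\,,
\]
and $\E_\eta X_B^2\leq CL^2A_i^2$. We claim that the squared $L^2$ distance from $\sum_BX_B$
to the affine functions is at most $C\sum_B\E_\eta X_B^2$. For the terms $g_B$, this follows
from (F3) and \eqref{eq-gram}. For the others, expand $h_B$ in orthonormal Hermite
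polynomials. Degree zero contributes a linear function, and different degrees give orthogonal
contributions. In degree $n\geq1$, absorb the Hermite coefficient in $k_B$. By Wick's formula,
the covariance of the terms for $B$ and $B'$ is
\[
 (k_B\cdot k_{B'})\,r^n+n\,r^{n-1}(k_B\cdot e_{B'})(k_{B'}\cdot e_B)\,,\qquad
 r=e_B\cdot e_{B'}\,.
\]
The first expression sums to at most $2\sum_B|k_B|^2$, by (F3). The second vanishes for
$B=B'$, and otherwise $n|r|^{n-1}\leq1$. Its sum is therefore at most
$\sum_{B,B'}(k_B\cdot e_{B'})^2\leq2\sum_B|k_B|^2$. This proves the claim.

Integrating in $t$, we find that the units under consideration have a sum within squared $L^2$
distance $CL^2\sum'A_i^2$ of an affine function. By \eqref{eq-V}, the mean of this bound over
$\overline\xi$ is at most $CL^{13}\theta V^2=o(V^2)$. Markov's inequality gives
\eqref{eq-affine}.

\emph{Step 2: anti-concentration.} We show that if $V>0$, then
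\begin{equation}\label{eq-anti}
 \P[|G|\leq V]=o(1)\,.
\end{equation}
Put $s=1/L$. By (D2), we may write $\xi=\xi^0+s\sum_B\zeta_Bv_B$, where the $\zeta_B$ are
independent standard normal variables, independent of
$\xi^0\sim N(0,I-s^2\sum_Bv_Bv_B^T)$. Given $\xi^0$, the variable $G$ is a constant plus a sum
of the \emph{independent} variables
\[
 G_B=c_B\zeta_B+\sum_{i\in B}a_i\kappa_i|\zeta_B-t_i|\,,
\]
where $\kappa_i=s\,v_B\cdot u_i\in[s/2,s]$ and $t_i=-z_i(\xi^0)/\kappa_i$. Call the unit $i$
\emph{central} if $|z_i(\xi^0)|\leq s$; then $|t_i|\leq2$. Call a central unit \emph{good} if
its block is $\{i\}$, or if its block is $\{i,j\}$ and $|t_i-t_j|\geq\tau/L^2$.

First we show that a good unit $i$ in the block $B$ satisfies
\begin{equation}\label{eq-oneblock}
 {\mathcal Q}(G_B;\,cA_i/L^3)\leq1-c\,.
\end{equation}
Suppose that $G_B$ lies in an interval of length $h$ with probability greater than $1-c$. For
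small $c$, it then does so on at least half of each unit interval in $[-6,6]$. Every affine
piece of $G_B$ that covers such a unit interval has slope at most $2h$ in absolute value, and
any two such affine functions differ by at most $Ch$ on $[-6,6]$. We compare two such pieces.

If $B=\{i\}$ or $|t_i-t_j|\geq1$, the pieces on either side of $t_i$ give
$|a_i|\kappa_i\leq2h$. Since $A_i\leq3|a_i|$, we get $A_i\leq CLh$. Otherwise, the two outer
pieces differ by $2a_i\kappa_i(\zeta-t_i)+2a_j\kappa_j(\zeta-t_j)$. Its values at $t_i$ and
$t_j$, and its slope, give
\[
 (|a_i|+|a_j|)\,\tau\leq CL^3h\,,\qquad|a_i\kappa_i+a_j\kappa_j|\leq Ch\,.
\]
If $B$ is not tight, then $\tau>\theta$, and so $A_i\leq CL^3h$. If $B$ is tight, then
$|\kappa_i-\kappa_j|\leq s\tau$ gives $|a_i+a_j|\leq CL^3h$, and again $A_i\leq CL^3h$. This
proves \eqref{eq-oneblock}.

Next we show that a central unit is good with conditional probability $1-O(1/L)$. Let its
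block be $B=\{i,j\}$, and condition on $z_i(\xi^0)$. The point $\xi'=\xi^0+st_iv_B$ satisfies
$z_i(\xi')=0$, so
\[
 |t_i-t_j|\geq|z_j(\xi')|=|d(\xi')|\,.
\]
If $|u_j-u_i|\geq\tau/(10L)$, then $d(\xi')$ is conditionally Gaussian with standard deviation
at least $|u_j-u_i|/2\geq\tau/(20L)$, since $u_i\cdot u_j\geq0$. Hence
$|d(\xi')|<\tau/L^2$ has probability $O(1/L)$. Otherwise, $|b_j-b_i|\geq0.9\,\tau$. The
conditional mean of $\xi'$ has length at most $2L$, and its covariance is at most $I$. So
$|(u_j-u_i)\cdot\xi'|\leq0.3\,\tau$, and $|d(\xi')|\geq\tau/2$, except with probability
$2e^{-L^2/2}$.

Finally, $z_i(\xi^0)$ has law $N(b_i,1-\kappa_i^2)$, with $|b_i|\leq L$ and
$\kappa_i\leq1/L$. The unit $i$ is therefore central with probability at least
$c\varphi(b_i)/L$. By \eqref{eq-V}, the variable $Z=\sum_{i\text{ central}}\pi_i$ has mean at
least $cL^9$. By (F3) and (D1), $\Var Z\leq4\E Z$. The units that are not good contribute
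$O(\E Z/L)$ to the mean. Consequently,
\[
 \sum_{i\text{ good}}\pi_i\geq cL^9\qquad\text{with probability }1-o(1)\,.
\]
On this event, apply (F2) with $\lambda=2V$. In each block containing a good unit, choose the
one of largest amplitude, and set $\lambda_B=cL^{-3}\min\{A_i,V\}$. In the other blocks, set
$\lambda_B=0$. By \eqref{eq-oneblock},
\[
 \P[\,|G|\leq V\,|\,\xi^0]\leq C(L^{-6}L^9)^{-1/2}=o(1)\,,
\]
which proves \eqref{eq-anti}.

\emph{Step 3: conclusion.} By \eqref{eq-affine}, together with \eqref{eq-anti} when $V>0$, we
have $\1[G>0]=\1[\widetilde G>0]$ with probability $1-o(1)$. For fixed $\overline\xi$, the
latter is either constant or the indicator of a halfspace in $\eta$. Its variation within
$\eta$-windows of shape $L^{-2}I$ is thus $O(1/L)$. These are $\xi$-windows of shape
$\theta^2L^{-2}I=L^{-42}I$.
\end{proof}

We apply Lemma \ref{lem-stable} to \eqref{eq-G}, conditionally on the sequence up to
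$\overline x_*$ and on the event of Lemma \ref{lem-decouple}. This gives
$\cV_{L^{-42}\Gamma_*}(\1[F>0])=o(1)$, which proves the theorem for ReLU networks.

\subsection{Threshold networks}
We repeat Section \ref{ssec-window} with $p=m^{-1/2}L^{-1}$. Then \eqref{eq-bessel} gives the
required determinant with $\nu=2$. With probability $1-o(1)$, $F(x)$ equals a constant plus
$\sum_{i\in S}a_i\1[z_i>0]$. Moreover,
\[
 \E\sum_{i,j\in S,\ i\neq j}(u_i\cdot u_j)^2\leq p^2mL=o(1)\,.
\]
So w.h.p.\ the Gram matrix of $(u_i)_{i\in S}$ is within $o(1)$ of the identity in norm. The
family is then decoupled with blocks of size one, by the argument for \eqref{eq-dual}.

Replace each step $\1[z_i>0]$ by the ramp $(|z_i+h|-|z_i|+h)/(2h)$. For small $h>0$, this
changes the function with arbitrarily small probability. Each ramp is a block of two terms
with the same vector $u_i$, so the doubled family is still decoupled, and Lemma
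\ref{lem-stable} applies. This concludes the proof of Theorem \ref{thm-geometry}. \qed

\end{document}
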